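# Computing Proper Equilibria of Extensive-Form Games with Lemke's Algorithm

Claude

*Autonomous unpublished manuscript*

Sørensen showed that a symbolic $\varepsilon$-proper equilibrium of a bimatrix game with $N$ pure strategies can be found by running Lemke's algorithm on a linear complementarity problem (LCP) with $O(N\log N)$ rows. We obtain the same bound for two-player extensive-form games with perfect recall. Here $N$ counts sequences, while properness refers to the strategic form, which may be exponentially larger. The output is a pair of behavior strategies of polynomial size, with exponents written in binary. We also strengthen the result in two ways that apply already to bimatrix games. The limits of the solutions of the LCP are exactly the realization plans of proper equilibria, and an implicit version of the LCP can be solved by pivoting on a matrix of order $O(N)$. For zero-sum games the symbolic equilibrium can be found in polynomial time. For polymatrix games the method computes an extended proper equilibrium.

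Additional Key Words and Phrases: Proper Equilibrium, Sequence Form, Complementary Pivoting

## 1. INTRODUCTION

A Nash equilibrium says nothing about how to treat an opponent's mistakes, since in equilibrium none are made. Myerson [1978] addressed this by letting every mistake occur with small probability, costly mistakes being much rarer than cheap ones. A profile of fully mixed strategies is *$\varepsilon$-proper* if each player's strategy $\lambda$ satisfies, for all pure strategies $s,s'$,

$$s\text{ earns less than }s'\text{ against the profile}\quad\Longrightarrow\quad \lambda(s)\le\varepsilon\,\lambda(s').\tag{1}$$

A *proper equilibrium* is a limit of $\varepsilon$-proper profiles as $\varepsilon\to0^+$. A *symbolic $\varepsilon$-proper equilibrium* is a profile whose probabilities are rational functions of $\varepsilon$ and which is $\varepsilon$-proper for all small $\varepsilon>0$. It gives both a proper equilibrium and the mistakes that justify it.

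Kohlberg and Mertens [1986] obtained $\varepsilon$-proper profiles by confining a player with $n$ pure strategies to a *permutahedron*: up to scaling, the convex hull of the permutations of $(1,\varepsilon,\dots,\varepsilon^{n-1})$. Sørensen [2012] turned this into an algorithm. Using sorting networks, he wrote the equilibria of the perturbed bimatrix game as an LCP with $O(N\log N)$ rows, where $N$ is the number of pure strategies, and solved it symbolically by Lemke's algorithm. He asked for an extension to game trees, and noted that his method might miss some proper equilibria.

Game trees are a main reason to want properness, because a proper equilibrium of the strategic form induces a quasi-perfect equilibrium of the tree [van Damme 1984]. Zhang et al. [2026] recently proved that, for two players, finding such a proper equilibrium is in PPAD. Their method produces the limit, but not an $\varepsilon$-proper equilibrium, and they identified two obstacles to producing one. A symbolic best response in the Kohlberg–Mertens game is #P-hard to compute. Moreover, even a $\frac12$-proper strategy may need exponentially many bits.

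We get around these obstacles in two steps. First, we place the permutahedron on a player's maximal sequences, and let the point she chooses in it define lower bounds on her realization weights. Second, we change the exponents of $\varepsilon$ in the resulting solution.

Fig. 1 shows why the second step is needed. Chance sends a player to one of three information sets, each with a right and a wrong action. Our perturbed game gives the wrong actions weights $\varepsilon^3,\varepsilon^4,\varepsilon^5$. Played independently, these violate (1): the first two mistakes together cost less than the third, yet have probability about $\varepsilon^7$. With the probabilities in the last row, a pure strategy of cost $c$ has probability about $\varepsilon^{2c}$, and (1) holds. We show that such a repair always exists and leaves the opponent's preferences unchanged.

| Information set | $h_1$ | $h_2$ | $h_3$ |
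|---|---|---|---|
| Expected cost of the wrong action | 1 | 2 | 4 |
| Its weight in the perturbed game | $\varepsilon^3$ | $\varepsilon^4$ | $\varepsilon^5$ |
| Its probability in an $\varepsilon$-proper strategy | $\varepsilon^2$ | $\varepsilon^4$ | $\varepsilon^8$ |

Fig. 1. Ordering the sequences correctly does not by itself order the pure strategies.

Throughout, games have perfect recall and rational data, and $N$ is the total number of sequences of the players. A *polynomial solution* of an LCP is a vector of real polynomials in $\varepsilon$ that solves it for all small $\varepsilon>0$. Our main theorem is the following.

**THEOREM 1.1.** *Given a two-player extensive-form game with perfect recall, one can construct in polynomial time an LCP with $O(N\log N)$ rows, in which $\varepsilon$ occurs only in the constant vector, such that:*

1. *Lemke's algorithm finds a polynomial solution.*
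2. *From this solution, a symbolic $\varepsilon$-proper equilibrium of the reduced strategic form can be computed in polynomial time. It is induced by behavior strategies whose probabilities are ratios of polynomials with at most $N$ terms and with exponents written in binary.*
3. *A pair of realization plans belongs to a proper equilibrium if and only if it is the value at $\varepsilon=0$ of the strategy variables of a polynomial solution.*

The factor $\log N$ cannot be removed from an LCP that computes $\varepsilon$-proper responses to arbitrary payoff vectors (Proposition 4.1). It can, however, be removed from the matrix on which the algorithm pivots.

**THEOREM 1.2.** *For the same games, a symbolic $\varepsilon$-proper equilibrium can be computed by running Lemke's algorithm on an implicitly given LCP, while maintaining a matrix of order $O(N)$. Each pivot takes $O(N^2)$ arithmetic operations on rationals of polynomial length.*

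Neither theorem claims a polynomial number of pivots. The consequences for complexity, and for bimatrix games, are as follows.

**COROLLARY 1.3.** *For two-player extensive-form games with perfect recall:*

1. *Computing a symbolic $\varepsilon$-proper equilibrium, represented as in Theorem 1.1, is PPAD-complete. For zero-sum games it takes polynomial time.*
2. *Deciding whether given rational realization plans belong to a proper equilibrium is NP-complete.*
3. *In a bimatrix game, the limits of equilibria of the Kohlberg–Mertens games are exactly the proper equilibria.*

The last statement shows that the refinement in Corollary 1.2 of Sørensen [2012] excludes no proper equilibrium. Section 8 extends the algorithm to polymatrix games, where it computes the stronger *extended proper* equilibrium of Milgrom and Mollner [2021].

## 2. RELATED RESEARCH

For games in strategic form, Yamamoto [1993] gave a numerical path-following procedure. Hansen and Lund [2018] extended Sørensen's result to polymatrix games and proved that recognizing a proper equilibrium of a bimatrix game is NP-complete. Filos-Ratsikas et al. [2023] derived PPAD membership of $\varepsilon$-proper equilibria from a general fixed-point framework.

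For game trees, our LCP follows the framework of Koller et al. [1996]. Miltersen and Sørensen [2010] imposed fixed lower bounds on realization weights to compute quasi-perfect equilibria. Hansen and Lund [2021] used one permutahedron per information set to compute quasi-proper equilibria. Both notions are weaker than properness of the strategic form, which also compares mistakes at different information sets. For zero-sum trees, Miltersen and Sørensen [2008] compute the proper limit in polynomial time. Ganzfried [2026] treats the different notion of properness in the agent form.

The closest works are those of Zhang et al. [2026] and Hou et al. [2026]. They independently proved that properness, in the limit, is equivalent to an ordering condition on sequences. Our *graded* flows are the symbolic form of their condition, and Lemma 7.1 is a form of the easy direction of their equivalence. Hou et al. also give an equivalent formulation by perturbed games with lower bounds on sets of sequences, which they solve by numerical path-following. The PPAD membership of Zhang et al., combined with the hardness of bimatrix games, gives an indirect way to reach the limit by pivoting, with an unspecified polynomial blow-up.

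To our knowledge, the near-linear LCP, the polynomial-size symbolic equilibrium and the computation of extended proper equilibria are new. We also know of no earlier proof of Theorem 1.2 or Corollary 1.3(3), even for bimatrix games. The idea that preferences depend only on the order of the levels of a perturbation, which we use twice, comes from the lexicographic probabilities of Blume et al. [1991].

## 3. A PERMUTAHEDRON OVER SEQUENCES

We use the sequence form [von Stengel 1996]. Fix a player, let $\Sigma$ be her set of sequences, and write $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$. Each information set $h$ is reached by a unique sequence $\sigma_h$. Let $\Sigma_h$ consist of the extensions of $\sigma_h$ by one action at $h$. Each $\tau\in\Sigma_h$ is a *child* of $\tau^-:=\sigma_h$. Sequences without children are *leaves*. Let $L$ be the set of leaves, $K=|L|$, and $L_\sigma=\{\tau\in L:\sigma\preceq\tau\}$. We write $x(T)=\sum_{\sigma\in T}x_\sigma$.

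A *flow* is a vector $x\in\mathbb R^\Sigma$ with $x(\Sigma_h)=x_{\sigma_h}$ for all $h$. A *realization plan* is a nonnegative flow with $x_\emptyset=1$. The pure strategies of the reduced strategic form are the 0/1 realization plans. The payoffs for plans $x,y$ are $x^\top Ay$ and $x^\top By$.

Given a payoff vector $u\in\mathbb R^\Sigma$, such as $u=Ay$, define from the leaves upwards

$$W_\sigma=u_\sigma+\sum_{h:\,\sigma_h=\sigma}W_h,\qquad W_h=\max_{\tau\in\Sigma_h}W_\tau .\tag{2}$$

The *loss* of $\tau\in\Sigma_h$ is $\delta_\tau=W_h-W_\tau\ge0$, and $\delta_\emptyset=0$. Put $r_\sigma=\sum_{\tau\preceq\sigma}\delta_\tau$. The *regret* of a pure strategy $s$ is $\rho(s)=\max_{s'}u^\top s'-u^\top s$.

**LEMMA 3.1.** *Every flow satisfies $u^\top x=W_\emptyset x_\emptyset-\delta^\top x$, and every pure strategy satisfies $\rho(s)=\delta^\top s$. The least regret of a pure strategy with $s_\sigma=1$ is $r_\sigma$. Some leaf $\tau\in L_\sigma$ has $r_\tau=r_\sigma$.*

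**PROOF.** Multiply the first equation of (2) by $x_\sigma$ and sum. By the flow equations,
$$\sum_\sigma W_\sigma x_\sigma=u^\top x+\sum_{\tau\ne\emptyset}(W_\tau+\delta_\tau)x_\tau,$$
which is the first claim. Every information set has an action of loss zero, so $\max_s u^\top s=W_\emptyset$ and $\rho(s)=\delta^\top s$. If $s_\sigma=1$, then $s$ contains all prefixes of $\sigma$, so $\rho(s)\ge r_\sigma$. Equality holds for a strategy $s^\sigma$ that plays the actions of $\sigma$ and otherwise plays actions of loss zero. Extending $\sigma$ by actions of loss zero gives the leaf. $\square$

Let $0<\varepsilon<1$ and $t_p=\sum_{k=p}^{K-1}\varepsilon^k$. Let $P\subset\mathbb R^L$ be the convex hull of the permutations of $(1,\varepsilon,\dots,\varepsilon^{K-1})$. By a theorem of Rado [1952], $z\in P$ if and only if

$$z(L)=t_0\qquad\text{and}\qquad z(T)\ge t_{K-|T|}\quad\text{for all }T\subseteq L.\tag{3}$$

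The player's perturbed strategy set is

$$Q=\{(x,z):\ z\in P,\ \ x\text{ a flow},\ \ x_\emptyset=t_0,\ \ x_\sigma\ge z(L_\sigma)\text{ for all }\sigma\}.\tag{4}$$

It is bounded, and every $x$ in it is positive. It contains $(\sum_{\tau\in L}z_\tau s^\tau,\,z)$ for every $z\in P$. Let $\Gamma(\varepsilon)$ be the game in which each player chooses from her set (4), with payoffs $x^\top Ay$ and $x^\top By$. If a player has a single information set, (4) forces $x=z$ on the leaves. For a bimatrix game, $\Gamma(\varepsilon)$ is therefore the Kohlberg–Mertens game.

To describe best responses, let $0=\theta_0<\dots<\theta_m$ be the values taken by $r$. Let $U_b=\{\sigma:r_\sigma\ge\theta_b\}$, let $F_b$ be its set of $\preceq$-minimal elements, and let $p_b=|L\setminus U_b|$. By Lemma 3.1,
$$0=p_0<p_1<\dots<p_m<p_{m+1}:=K.$$
We have $F_0=\{\emptyset\}$, and for $b\ge1$ all sequences in $F_b$ have positive loss. The sets $L_\sigma$ with $\sigma\in F_b$ partition $L\cap U_b$.

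**LEMMA 3.2.** *A point $(x,z)\in Q$ maximizes $u^\top x$ if and only if*

$$x_\sigma=z(L_\sigma)\ \text{ whenever }\delta_\sigma>0,\qquad\text{and}\qquad x(F_b)=t_{p_b}\ \text{ for all }b.\tag{5}$$

*In that case $r_\sigma>r_\tau$ implies $x_\sigma\le\frac{\varepsilon}{1-\varepsilon}\,x_\tau$.*

**PROOF.** By Lemma 3.1, the task is to minimize $\delta^\top x$. By (4) and (3),
$$\delta^\top x\ \ge\ \sum_\sigma\delta_\sigma z(L_\sigma)=\sum_{\tau\in L}r_\tau z_\tau=\sum_{b=1}^m(\theta_b-\theta_{b-1})\,z(L\cap U_b)\ \ge\ \sum_{b=1}^m(\theta_b-\theta_{b-1})\,t_{p_b}.$$
Both inequalities are tight if $z$ assigns $1,\varepsilon,\varepsilon^2,\dots$ to the leaves in order of nondecreasing $r$ and $x=\sum_\tau z_\tau s^\tau$. So a point is optimal exactly when both are tight. Tightness of the first is the first condition of (5). Under that condition $x(F_b)=z(L\cap U_b)$, so tightness of the second is the second condition.

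Now let $r_\sigma=\theta_b>r_\tau$. Since $\sigma$ extends a member of $F_b$, we have $x_\sigma\le t_{p_b}\le\varepsilon^{p_b}/(1-\varepsilon)$. Choose $\tau'\in L_\tau$ with $r_{\tau'}=r_\tau$. Applying (3) to $(L\cap U_b)\cup\{\tau'\}$ gives $x_\tau\ge z_{\tau'}\ge t_{p_b-1}-t_{p_b}=\varepsilon^{p_b-1}$. $\square$

The conditions (5) depend only on the order of the numbers $r_\sigma$. By Lemma 3.1, they therefore depend only on how $u$ ranks the pure strategies.

When $\varepsilon$ is symbolic, the *sign* of a polynomial is its sign for small $\varepsilon>0$. Its *order*, written $\operatorname{ord}$, is the least exponent with a nonzero coefficient. The order of a quotient is the difference of the orders. With these comparisons, (2) and Lemma 3.1 apply to vectors of polynomials. A flow $x$ of polynomials is *graded for $u$* if all its entries are positive, $x_\emptyset(0)=1$, and

$$r_\sigma>r_\tau\quad\Longrightarrow\quad\operatorname{ord}x_\sigma>\operatorname{ord}x_\tau.\tag{6}$$

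A pair $(x,y)$ is *graded* if $x$ is graded for $Ay$ and $y$ is graded for $B^\top x$. By Lemma 3.2, polynomials that form an equilibrium of $\Gamma(\varepsilon)$ for all small $\varepsilon$ give a graded pair.

## 4. STRATEGY CONSTRAINTS AND LCP

As Sørensen [2012] does, we describe $P$ by the construction of Goemans [2015]. Take a sorting network on $K$ inputs with $O(K\log K)$ comparators [Ajtai et al. 1983], and assign a variable to each wire segment. The inputs are $z$, and the outputs are fixed to $\varepsilon^{K-1},\dots,\varepsilon,1$. A comparator with inputs $v_1,v_2$, low output $v_3$ and high output $v_4$ gives the constraints
$$v_1+v_2=v_3+v_4,\qquad v_3\le v_1,\qquad v_3\le v_2.$$
These make $(v_1,v_2)$ a convex combination of $(v_3,v_4)$ and $(v_4,v_3)$. Going backwards through the network, the vector of wire values thus stays in $P$. Conversely, running the network shows that each vertex of $P$ is feasible. Hence the feasible inputs are exactly $P$.

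To keep (4) sparse, introduce variables $a_\sigma$ for $z(L_\sigma)$. Require $a_\sigma=z_\sigma$ at leaves, $a_\sigma=\sum_{\tau^-=\sigma}a_\tau$ elsewhere, and $x_\sigma\ge a_\sigma$. Collect the variables of both players in a vector $w$, and write each equation as two inequalities. The result is a nonempty bounded polytope

$$\{w\ge0:\ Gw\ge g(\varepsilon)\}\tag{7}$$

with $O(N\log N)$ variables and constraints. The matrix $G$ does not depend on $\varepsilon$, and the entries of $g$ have degree less than $N$.

Subtracting a constant from all terminal payoffs changes no preferences, so assume $A,B\le0$. Let $C\le0$ be the square matrix for which $Cw$ equals $Ay$ on the coordinates of $x$, equals $B^\top x$ on those of $y$, and vanishes elsewhere. Then $w$ is an equilibrium of $\Gamma(\varepsilon)$ exactly when it maximizes $w'\mapsto(Cw)^\top w'$ over (7). By linear programming duality, this holds exactly when there are multipliers $\pi$ such that $\xi=(w,\pi)$ solves

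$$\xi\ge0,\quad \omega=q+M\xi\ge0,\quad \xi^\top\omega=0,\qquad M=\begin{pmatrix}-C&-G^\top\\ G&0\end{pmatrix},\quad q=\begin{pmatrix}0\\-g(\varepsilon)\end{pmatrix}.\tag{8}$$

This is the LCP of Theorem 1.1.

In a bimatrix game, Player 1's rows of (8), with $Ay$ replaced by a parameter $u$, compute responses ordered as in (1). Any LCP with this property needs $\Omega(n\log n)$ rows, whether or not it comes from a permutahedron.

**PROPOSITION 4.1.** *Let $0<c<1$. Consider an LCP with $d$ rows, a fixed matrix, and a constant vector that is affine in $u\in[-1,0]^n$. Suppose that it is solvable for every such $u$, and that a fixed affine map takes every solution to a vector $x>0$ with $x_i\le c\,x_j$ whenever $u_i<u_j$. Then $d\ge\log_2 n!$.*

**PROOF.** For each of the $n!$ strict orderings, choose a vector $u$ with that ordering and a solution for it. Record, for each row, one member of the complementary pair that vanishes. If $2^d<n!$, two solutions have the same record. The segment between them then consists of solutions for the corresponding segment of vectors $u$. Some difference $u_i-u_j$ changes sign on this segment. Where it vanishes, continuity gives both $x_i\le cx_j$ and $x_j\le cx_i$, contradicting $x>0$. $\square$

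## 5. LEMKE'S ALGORITHM

Lemke's algorithm [Lemke 1965] works with the system

$$\omega=q'+M\xi+\xi_0\mathbf 1,\qquad \xi,\omega\ge0,\quad\xi_0\ge0,\qquad\xi^\top\omega=0,\tag{9}$$

where $q'$ is a perturbation of $q$. If every feasible basis is nondegenerate, the solutions of (9) form disjoint paths and cycles, with $\xi_0>0$ in the interior of each edge. The algorithm follows the path that starts with the *primary ray*, on which $\xi=0$. This path ends either at a point with $\xi_0=0$ or in another ray [Cottle et al. 2009]. We first exclude other rays and then choose $q'$.

### 5.1. Ray termination

The following is the standard copositivity argument, as used by Koller et al. [1996].

**LEMMA 5.1.** *Suppose that $C\le0$, that (7) is nonempty and bounded, and that $q'\ge q$. Then every ray of solutions of (9) has $\xi=0$ throughout or $\xi_0=0$ throughout.*

**PROOF.** Let the ray start at $(\xi,\omega,\xi_0)$ and have direction $(\dot\xi,\dot\omega,\dot\xi_0)\ge0$. Then $\dot\omega=M\dot\xi+\dot\xi_0\mathbf 1$ and $\dot\xi^\top\dot\omega=\dot\xi^\top\omega=\xi^\top\dot\omega=0$. If $\dot\xi=0$, then $\dot\xi_0>0$, so $\dot\omega>0$ and $\xi=0$.

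Otherwise write $\xi=(w,\pi)$ and $\dot\xi=(\dot w,\dot\pi)\ne0$. From
$$0=\dot\xi^\top\dot\omega=-\dot w^\top C\dot w+\dot\xi_0\mathbf 1^\top\dot\xi$$
we get $\dot\xi_0=0$. Hence $G\dot w\ge0$, and boundedness of (7) gives $\dot w=0$. So $\dot\pi\neq0$ and $\dot\omega=(-G^\top\dot\pi,0)\ge0$, and $\xi^\top\dot\omega=0$ reads $\dot\pi^\top Gw=0$. For any $w^\circ$ in (7), we have $\dot\pi^\top g\le\dot\pi^\top Gw^\circ\le0$. Therefore
$$0=\dot\xi^\top\omega\ge-\dot\pi^\top g+\dot\pi^\top Gw+\xi_0\mathbf 1^\top\dot\pi\ge\xi_0\mathbf 1^\top\dot\pi,$$
so $\xi_0=0$. $\square$

### 5.2. Degeneracy and perturbation

Set $q'_i=q_i+\varepsilon^{N+i}$. Since $M$ is free of $\varepsilon$, every basic variable is a polynomial in $\varepsilon$. Its coefficients of degree above $N$ form a row of the inverse basis matrix, so it is nonzero. There are finitely many bases. Hence (9) is nondegenerate for all small $\varepsilon$, and the algorithm follows the same path for all of them. We follow this path by comparing polynomials.

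By Lemma 5.1, the path ends with $\xi_0=0$. Deleting the terms of degree at least $N$ preserves nonnegativity and complementarity, and turns $q'$ into $q$. This leaves a polynomial solution of (8) of degree less than $N$, and proves Theorem 1.1(1).

By Cramer's rule, the coefficients of all basic variables are rationals of polynomial length. This has two consequences.

First, a pivot takes polynomial time. The paths can be oriented locally [Todd 1976], and by Lemma 5.1 every path end other than the primary ray is a solution. Finding a polynomial solution is therefore in PPAD.

Second, we can fix a rational $\varepsilon_0\in(0,\frac12]$ of polynomial length at which every basic variable, for $q$ or for $q'$, has its symbolic sign. Miltersen and Sørensen [2010] use the same observation. We may thus also pivot numerically at $\varepsilon_0$ and recover the polynomials from the final basis.

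### 5.3. Pivoting without a sorting network

Replace each sorting network by the inequalities $z(T)\ge t_{K-|T|}$ for all nonempty $T\subseteq L$. The equation $z(L)=t_0$ follows from $a_\emptyset\le x_\emptyset$. The LCP (8) now has exponentially many *set rows* and $O(N)$ other rows, and Lemma 5.1 still applies.

Put two set rows in the same *group* if they belong to the same player and their sets have equal size. Every other row is a group by itself. There are $O(N)$ groups. Define $q'$ by adding $\varepsilon^{N+j}$ to every row of the $j$th group.

**LEMMA 5.2.** *Let $\varepsilon\le\frac12$. In a nonnegative solution of $\omega=q'+M\xi+\xi_0\mathbf 1$, at most one slack $\omega_i$ of each group is zero.*

**PROOF.** Put $f(k)=t_{K-k}$. The second differences of $f$ are at least $\varepsilon^{K-2}(1-\varepsilon)$. The slack of a set row is $\omega_T=z(T)-f(|T|)+\xi_0$, plus a perturbation in $[0,\varepsilon^{N+1}]$. Define $\omega_\emptyset=\xi_0$. For distinct $T,T'$ of equal size, convexity of $f$ gives
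$$\omega_T+\omega_{T'}\ \ge\ \omega_{T\cup T'}+\omega_{T\cap T'}+\varepsilon^{K-2}(1-\varepsilon)-2\varepsilon^{N+1}\ >\ 0.\qquad\square$$

**PROOF OF THEOREM 1.2.** A basis is described by the set $R$ of rows whose slack is nonbasic and the set $J$ of basic variables among $(\xi,\xi_0)$. The submatrix of $(M,\mathbf 1)$ with rows $R$ and columns $J$ is square and invertible. For a feasible basis, Lemma 5.2 shows that $R$ meets each group at most once, so this submatrix has order $O(N)$. In particular, a suitable $\varepsilon_0$ of polynomial length exists as before, and we pivot at $\varepsilon_0$.

Every feasible basis is nondegenerate. The variables in $J$ are nonzero polynomials, because the rows in $R$ carry distinct perturbations. A basic slack whose group does not meet $R$ contains its own perturbation with coefficient one. Every other basic slack is positive by Lemma 5.2. So the algorithm terminates with a solution.

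We maintain the inverse of the submatrix. A pivot replaces a row, replaces a column, or adds or deletes one of each, so the update takes $O(N^2)$ operations. The same bound covers computing the direction of the next edge, and the ratio test for $J$ and for the rows that are not set rows.

It remains to do the ratio test for the set rows of each player. Along the edge, $z$ and $\xi_0$ are affine in a step length $\gamma\ge0$. Among sets of size $k$, the least slack belongs to the $k$ smallest coordinates of $z$. Hence one sort decides whether a given $\gamma$ satisfies all set rows, and these $\gamma$ form an interval containing zero. The order of the coordinates changes at no more than $K^2$ values of $\gamma$. Binary search with linear-time median selection finds the last feasible one of these values, or zero if there is none, using $O(K^2)$ operations and $O(\log K)$ sorts. From there to the next such value, or to infinity, the order is fixed. The ratio test need then inspect only the $K$ initial segments of that order.

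The final basis gives, as in Section 5.2, a polynomial equilibrium of $\Gamma(\varepsilon)$ and hence a graded pair. Theorem 6.2 below completes the proof. $\square$

## 6. FROM SEQUENCES TO PURE STRATEGIES

Regret is additive over the actions of a pure strategy, and so is the order of its probability under a behavior strategy. We change exponents so that the order of each action is, up to a bounded error, a linear function of its loss.

**LEMMA 6.1.** *Let $x=\sum_{k=0}^H\varepsilon^kx^k$ be graded for a vector $u$ of polynomials. There are integers $0=e_0<\dots<e_H$ with the following property. Put*
$$\tilde x=\sum_{k=0}^H\varepsilon^{e_k}x^k,\qquad \beta_\sigma=\frac{\tilde x_\sigma}{\tilde x_{\sigma^-}},\qquad\lambda(s)=\prod_{\sigma\ne\emptyset:\ s_\sigma=1}\beta_\sigma .$$
*Then $\lambda$ is a fully mixed strategy with realization plan $\tilde x/\tilde x_\emptyset$, and*

$$\rho(s)>\rho(s')\quad\Longrightarrow\quad\operatorname{ord}\lambda(s)\ge\operatorname{ord}\lambda(s')+2.\tag{10}$$

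*If $x$ and $u$ have rational coefficients, the $e_k$ can be computed in polynomial time.*

**PROOF.** Let $n=|\Sigma|$ and $\Delta=2n(H+1)+2$. Choose a real linear functional $\varphi$ on polynomials such that $\varphi(f)\ge\Delta$ for each positive polynomial of the form $f=u^\top(s-s')$. There are finitely many of these, so a large multiple of evaluation at a small positive number will do.

In the rational case we can be explicit. Scale $u$ so that its coefficients are integers of absolute value at most $V$, and let $D$ bound its degree. The coefficients $f_k$ of each such $f$ are then integers of absolute value at most $nV$. Therefore
$$\varphi(f)=\Delta\sum_{k=0}^Df_k\,(nV+1)^{D-k}$$
has the required property.

Put $k_\sigma=\operatorname{ord}x_\sigma$, and define
$$e_k=k+\Big\lceil\max\{\varphi(r_\sigma):k_\sigma\le k\}\Big\rceil .$$
The maximum is over a set containing $\emptyset$, and the $e_k$ are strictly increasing. Each $r_\sigma$ is the regret of a pure strategy, so $\varphi$ preserves the order of the $r_\sigma$. By (6), $k_\tau\le k_\sigma$ implies $r_\tau\le r_\sigma$. So for $k=k_\sigma$ the maximum is $\varphi(r_\sigma)$. In particular $e_0=0$, and
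$$\varphi(r_\sigma)\ \le\ \operatorname{ord}\tilde x_\sigma=e_{k_\sigma}\ \le\ \varphi(r_\sigma)+H+1.$$

Each $x^k$ is a flow, and $\tilde x_\sigma$ has the same lowest coefficient as $x_\sigma$. So $\tilde x$ is a positive flow, $\beta$ is a fully mixed behavior strategy, and $\lambda$ is the mixed strategy it induces, with realization plan $\tilde x/\tilde x_\emptyset$.

Since $\delta_\sigma=r_\sigma-r_{\sigma^-}$, we have $|\operatorname{ord}\beta_\sigma-\varphi(\delta_\sigma)|\le H+1$. Summing over the sequences of $s$ and using $\rho(s)=\delta^\top s$ gives
$$|\operatorname{ord}\lambda(s)-\varphi(\rho(s))|\le n(H+1).$$
If $\rho(s)>\rho(s')$, then $\varphi(\rho(s))-\varphi(\rho(s'))\ge\Delta$, and (10) follows. In the rational case, the $r_\sigma$ are computed by (2), and all numbers involved have polynomial length. $\square$

**THEOREM 6.2.** *Applying Lemma 6.1 to both members of a graded pair $(x,y)$ gives a symbolic $\varepsilon$-proper equilibrium. Its limit has realization plans $(x(0),y(0))$.*

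**PROOF.** For pure strategies $s,s'$ of Player 1, the polynomials $(s-s')^\top Ay$ and $(s-s')^\top A\tilde y$ have the same nonzero coefficients in the same order. They therefore have the same sign. So Player 1 ranks her pure strategies against $\tilde y/\tilde y_\emptyset$ exactly as against $y$, and (10) implies (1) for all small $\varepsilon$. The same holds for Player 2. The probabilities are bounded rational functions, so they converge. Since $e_0=0$, the realization plans tend to $x(0)$ and $y(0)$. $\square$

This proves Theorem 1.1(2). The polynomial solution serves as a certificate that can be checked in polynomial time. For the unreduced strategic form, divide $\lambda(s)$ equally among the copies of $s$, which leaves (10) intact.

With Section 5.2 we also obtain the PPAD membership in Corollary 1.3(1). Hardness holds because the limit is a Nash equilibrium, and finding one is PPAD-hard for bimatrix games [Chen and Deng 2006].

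## 7. REACHING EVERY PROPER EQUILIBRIUM

Theorem 6.2 gives the "if" direction of Theorem 1.1(3). For the converse, we must fit an arbitrary proper equilibrium to the exact equations (5). We split it into levels and then rescale the levels.

**LEMMA 7.1.** *If $(x^*,y^*)$ are the realization plans of a proper equilibrium, there is a graded pair with $(x(0),y(0))=(x^*,y^*)$.*

**PROOF.** Take $\varepsilon_j$-proper profiles with $\varepsilon_j\to0$ whose realization plans $(x_{(j)},y_{(j)})$ tend to $(x^*,y^*)$. Along a subsequence we can write
$$x_{(j)}=\sum_{k=0}^H\eta_{k,j}\,x^k,\qquad x^0=x^*,\quad\eta_{0,j}=1,\quad \eta_{k,j}>0,\quad\eta_{k+1,j}/\eta_{k,j}\to0,$$
with fixed flows $x^k$. To see this, start with the remainders $x_{(j)}-x^*$. If infinitely many vanish, keep those and stop. Otherwise, pass to a subsequence on which the normalized remainders converge, take the limit as the next $x^k$, and subtract from each remainder its orthogonal projection on $x^k$. The dimension available to the remainders drops at each step, so the process stops.

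Put $x=\sum_k\varepsilon^kx^k$, and define $y$ likewise. Every linear functional has the same sign on $x$ as on $x_{(j)}$ for large $j$, and similarly for $y$. Thus $x$ is positive, and $Ay$ ranks pure strategies as $Ay_{(j)}$ eventually does.

Suppose $r_\sigma>r_\tau$ for $u=Ay$. Every pure strategy containing $\sigma$ is then worse than $s^\tau$. If the player has $S$ pure strategies, (1) gives $x_{(j),\sigma}\le S\varepsilon_j\,x_{(j),\tau}$ for large $j$. Hence the polynomial $x_\tau-cx_\sigma$ is positive for every constant $c$, which means that $\operatorname{ord}x_\sigma>\operatorname{ord}x_\tau$. The same holds for $y$. $\square$

This proof applies equally to the unreduced strategic form.

**LEMMA 7.2.** *For every graded pair $(x,y)$, the games $\Gamma(\varepsilon)$ have equilibria whose flows tend to $(x(0),y(0))$ as $\varepsilon\to0^+$.*

**PROOF.** Write $x=\sum_{k=0}^H\varepsilon^kx^k$, and use the notation of Section 3 for $u=Ay$. Call $\{\sigma:r_\sigma=\theta_b\}$ *block $b$*. Let $\kappa_b$ be the least order of an entry of $x$ in block $b$, and let $\kappa_{m+1}=H+1$. By (6), we have $0=\kappa_0<\dots<\kappa_{m+1}$, and the orders in block $b$ lie in $[\kappa_b,\kappa_{b+1})$.

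Since $F_b\subseteq U_b$, and $x_\sigma\le x(F_b)$ for all $\sigma\in U_b$, the polynomial $x(F_b)$ has order $\kappa_b$. So $x^k(F_b)=0$ for $k<\kappa_b$, and $x^{\kappa_b}(F_b)>0$.

*Rescaling.* For $\kappa_b<k<\kappa_{b+1}$, put $\eta_k=\varepsilon^{p_b+k/(H+1)}$. Then, for $b=m,\dots,0$, put
$$\eta_{\kappa_b}=\frac{t_{p_b}-\sum_{k>\kappa_b}\eta_k\,x^k(F_b)}{x^{\kappa_b}(F_b)}.$$
As $p_{b+1}\ge p_b+1$, downward induction shows that $\eta_{\kappa_b}$ is asymptotic to a positive multiple of $\varepsilon^{p_b}$. So for small $\varepsilon$ all $\eta_k$ are positive, $\eta_{k+1}/\eta_k\to0$, and $\eta_0\to1$.

The flow $x'=\sum_k\eta_kx^k$ tends to $x(0)$ and satisfies $x'(F_b)=t_{p_b}$ for all $b$. Each $x'_\sigma$ is asymptotic to a positive multiple of $\eta_{\operatorname{ord}x_\sigma}$. Consequently,

$$x'_\tau=o(x'_{\tau^-})\ \text{ if }\delta_\tau>0,\qquad\quad \varepsilon^{p_b+1}=o(x'_\sigma)\ \text{ if }\sigma\text{ is in block }b.\tag{11}$$

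*Lower bounds.* We define $a_\sigma\in(0,x'_\sigma]$ from the root downwards, so that $a_\sigma/x'_\sigma$ stays bounded away from zero. Put $a_\emptyset=x'_\emptyset$. Suppose that $\sigma=\sigma_h$ for exactly $d_\sigma\ge1$ information sets $h$. For each of them and each $\tau\in\Sigma_h$, set
$$a_\tau=x'_\tau\ \text{ if }\delta_\tau>0,\qquad a_\tau=c_h\,x'_\tau\ \text{ if }\delta_\tau=0,$$
where $c_h$ is determined by $a(\Sigma_h)=a_\sigma/d_\sigma$. Then $c_h\le1$, because $a_\sigma\le x'(\Sigma_h)$. By the first part of (11), $c_h$ is positive and bounded away from zero for small $\varepsilon$.

Let $z$ be the restriction of $a$ to the leaves. Then $z(L_\sigma)=a_\sigma\le x'_\sigma$, with equality if $\sigma=\emptyset$ or $\delta_\sigma>0$. So (5) holds for $(x',z)$, and $z(L\cap U_b)=t_{p_b}$.

*Membership in $P$.* The leaves of block $b$ number $p_{b+1}-p_b$ and have total weight $\sum_{p_b\le k<p_{b+1}}\varepsilon^k$. By the second part of (11), for small $\varepsilon$ each of them alone has weight above $\sum_{k>p_b}\varepsilon^k$. Hence any $i$ leaves of block $b$ weigh at least as much as some $i$ distinct powers $\varepsilon^k$ with $p_b\le k<p_{b+1}$. Summing over blocks gives (3), so $(x',z)\in Q$.

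Construct $y'$ from $y$ in the same way. For small $\varepsilon$, the sign of $(s-s')^\top Ay'$ is that of the first nonzero number $(s-s')^\top Ay^k$. So $Ay'$ and $Ay$ rank the pure strategies alike, and $(x',z)$ is a best response to $y'$ by Lemma 3.2. The argument for Player 2 is the same. $\square$

**PROOF OF THEOREM 1.1(3).** Let $(x^*,y^*)$ belong to a proper equilibrium. By the two lemmas, (8) has solutions for a sequence $\varepsilon_j\to0$ whose strategy variables tend to $(x^*,y^*)$. After passing to a subsequence, we can select one member of each complementary pair that vanishes in all these solutions.

Consider the linear program that minimizes $\|(x,y)-(x^*,y^*)\|_\infty$ over the linear constraints of (8), with the selected variables fixed to zero. Its matrix is free of $\varepsilon$, and its optimum at $\varepsilon_j$ tends to zero. In standard form, some basis is optimal for infinitely many $j$. The corresponding basic solution is a vector of polynomials of degree less than $N$. It is feasible along a sequence tending to zero, and hence for all small $\varepsilon$. It is therefore a polynomial solution of (8), and its strategy variables equal $(x^*,y^*)$ at $\varepsilon=0$. $\square$

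If $(x^*,y^*)$ is rational, this basic solution has rational coefficients of polynomial length. It is then a certificate of properness, which gives membership in NP. Together with the hardness result of Hansen and Lund [2018], this proves Corollary 1.3(2).

For a bimatrix game, the two lemmas show that every proper equilibrium is a limit of equilibria of the Kohlberg–Mertens games. Conversely, every such limit is proper by Lemma 3.2. This proves Corollary 1.3(3).

## 8. ZERO-SUM AND POLYMATRIX GAMES

For a zero-sum game, linear programming finds an equilibrium of $\Gamma(\varepsilon_0)$ and its multipliers in polynomial time, with $\varepsilon_0$ as in Section 5.2. These form a solution of (8) at $\varepsilon_0$. Keeping its zero variables at zero, move to a vertex of $\{(\omega,\xi)\ge0:\omega-M\xi=q(\varepsilon_0)\}$, and extend the support of the vertex to a basis. The symbolic basic solution has the same signs, so it is nonnegative and complementary. Theorem 6.2 now gives a symbolic $\varepsilon$-proper equilibrium in polynomial time. This completes Corollary 1.3.

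In a *polymatrix game*, each of any number of players chooses a realization plan $x^i$ on her own sequences, and player $i$ receives $\sum_{j\ne i}(x^i)^\top A^{ij}x^j$. Write $\rho^i$ for her regret. Given weights $\alpha_i>0$, a fully mixed profile is *$(\alpha,\varepsilon)$-extended proper* if

$$\alpha_i\,\rho^i(s)>\alpha_j\,\rho^j(s')\quad\Longrightarrow\quad\lambda^i(s)\le\varepsilon\,\lambda^j(s')\tag{12}$$

for all players $i,j$ and their pure strategies $s,s'$. The case $i=j$ is (1). The limits of such profiles are the extended proper equilibria of Milgrom and Mollner [2021], who show that with three or more players they refine proper equilibria strictly.

**THEOREM 8.1.** *For a polymatrix game with $N$ sequences in total and positive rational weights $\alpha$, a symbolic $(\alpha,\varepsilon)$-extended proper equilibrium can be computed by applying Lemke's algorithm to an LCP with $O(N\log N)$ rows. This problem is PPAD-complete.*

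**PROOF.** Scale the payoffs so that all weights are one. Merge the players' sequences into one tree by identifying their empty sequences. A pure strategy of this tree is a profile of pure strategies. Define $C$ by $(Cx)_\emptyset=0$ and $(Cx)_\sigma=\sum_{j\ne i}(A^{ij}x^j)_\sigma$ for each nonempty sequence $\sigma$ of player $i$. For $u=Cx$, the regret of a profile is the sum of the players' regrets.

We can make $C$ nonpositive. Let $d_\sigma$ be the number of information sets with $\sigma_h=\sigma$, and put $c_\sigma=\prod_{\tau\preceq\sigma}(d_\tau+1)^{-1}>0$. Induction from the leaves gives $\sum_{\tau\succeq\sigma}c_\tau x_\tau=(d_\sigma+1)c_\sigma x_\sigma$ for every flow, so $c^\top x=x_\emptyset$. Subtracting a large multiple of $cc^\top$ from $C$ therefore changes no regrets.

Form (8) from the single polytope (4) of the merged tree, padding $C$ with zeros. Sections 5.1 and 5.2 apply unchanged. By Lemma 3.2, they yield a flow $x$ that is graded for $Cx$. Lemma 6.1 gives a flow $\tilde x$ and a product distribution $\lambda=\prod_i\lambda^i$ satisfying (10). As in Theorem 6.2, the vectors $C\tilde x$ and $Cx$ rank pure profiles alike.

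Since probabilities sum to one, some profile $\bar s$ has $\operatorname{ord}\lambda(\bar s)=0$. Each of its components then has probability of order zero, and by (10) its regret is zero. Replacing its $i$th component by $s$ gives a profile of regret $\rho^i(s)$ whose probability has order $\operatorname{ord}\lambda^i(s)$. Applying (10) to two such profiles gives (12) for all small $\varepsilon$. Membership in PPAD and hardness follow as for Corollary 1.3(1). $\square$

## 9. DISCUSSION AND OPEN PROBLEMS

The two steps of the algorithm use $\varepsilon$ differently. Pivoting needs only exponents of polynomial magnitude, since it only has to order sequences. Exponentially large exponents appear in the final step, which orders pure strategies. They cannot be avoided: the version of Fig. 1 with costs $1,2,\dots,2^{n-1}$, considered by Zhang et al. [2026], has $2^n$ distinct regrets.

Enumerating the complementary bases of (8) finds a proper equilibrium in time $2^{O(N\log N)}$ times a polynomial in the input length. For Nash equilibria, the corresponding bound is $2^{O(N)}$. We do not know whether this gap can be closed, even for bimatrix games.

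**OPEN PROBLEM 9.1.** *Can an exact proper equilibrium of a bimatrix game with $N$ pure strategies be computed in time $2^{O(N)}$ times a polynomial in the input length?*

Proposition 4.1 applies only to LCPs that handle all payoff vectors and whose output is read off by an affine map. It leaves room for a construction adapted to the given payoffs.

**OPEN PROBLEM 9.2.** *Can one construct in polynomial time an explicit LCP with $O(N)$ rows, solvable by Lemke's algorithm, from whose solutions a proper equilibrium can be recovered in polynomial time?*
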